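# Three Parents per Factor Fit All Modality Pairs in Any Coordinates, for Smooth Positive Latent Densities on a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) propose paired modalities as a substitute for jointly aligned data, and use sparsity of the latent causal graph to pass from latent blocks to individual components. We prove a sharp limit on this step. Consider at least three modalities with $n$ latent factors in total, whose joint density is smooth and positive on a closed cube. One fixed causal graph, with at most three parents per factor, reproduces all pairwise laws exactly. It does so for every such density and after every smooth change of coordinates within the modalities. Its $3n-6$ arrows are the fewest possible when every modality has at least two factors. With three modalities, its $2n-3$ cross-modal arrows are also the fewest possible. For each block dimension $d\ge2$ we then construct a class of models on a known graph, with $32d+3$ modalities and in-degree seven, that satisfies the coverage and sparsity assumptions of Li et al. Given the blocks, every model in the class is component-wise identifiable from joint data, and none is from pairs. The results extend from pairs to $k$-tuples of modalities.

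## 1 Introduction

Multimodal data are often collected two modalities at a time. Li et al. [1] ask what such data reveal about the latent causal variables, and give two guarantees. The first recovers the shared latent block of each modality up to an invertible map. The second reduces this map to a permutation and one-dimensional reparameterizations, by preferring coordinates in which the cross-modal mechanism is sparse.

The second guarantee measures sparsity on the true joint mechanism, rewritten in the candidate coordinates. A learner who sees only pairs does not have that mechanism. It can only fit a model to the pairs and inspect the sparsity of the fit. The natural improvement of [1] therefore depends on the following question:

> *If a sparse causal model reproduces every pair of modalities, what does this say about its latent coordinates?*

For smooth positive latent densities on a cube and at least three modalities, we show that it says nothing once three parents per factor are allowed. Every coordinate system admits an exact fit on one and the same graph. This holds for every such density, so it cannot be avoided by assuming that the true model is generic.

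The construction selects one factor from each of three modalities and stores a hidden label in the fine digits of their sum. No pair of modalities can read the label, and all other factors are independent given it. This idea readily gives an approximate fit. The main work is to make the fit exact with smooth positive mechanisms, while the three selected factors keep their own prescribed pairwise laws.

Within this class of densities, our contributions are the following.

- **Universality.** A fixed graph of in-degree $k+1$ exactly fits all $k$-wise data from more than $k$ modalities, in any coordinates (Theorem 1).
- **Optimality.** No universal graph has fewer arrows if every modality has at least two factors. None has fewer cross-modal arrows if there are exactly $k+1$ modalities (Theorem 2).
- **Separation.** On an explicit graph with $O_k(d)$ modalities of dimension at most $d$, there is a class satisfying the coverage and sparsity assumptions of [1] in which, given the blocks, joint data always identify the components and $k$-wise data never do (Theorem 3).

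## 2 Related Work

**Multimodal Causal Representation Learning.** Component-wise guarantees from joint data have been derived from cross-modal sparsity [2], also with partially shared factors [3], and from a known grouping of the observations [4]. Li et al. [1] adapt the argument of [2] to pairs. Classical non-identifiability results [5, 6] concern models that remain ambiguous when the full law is known. In our separation the full law removes the ambiguity. To prove that direction we compare mixed derivatives of log-densities, a standard device [4, 7].

**Limits of Pairwise Supervision.** Parity examples show that pairs can miss higher-order dependence [8]. Stuart and Wolf [9] prove that sums of pairwise contrastive scores can approximate all pairwise conditionals but not all joint laws. These results do not address latent coordinates or sparsity at the level of factors. In particular, they leave open that pairs identify the components of almost every sparse model.

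**Hidden Variables and Prescribed Marginals.** An unrestricted hidden variable can explain any dependence [10]. Gutmann et al. [11] replace a density bounded by one with an indicator function having the same marginals. The objects in these results are deterministic or discontinuous, so they lie outside smooth identifiability theory. Shah and Peters [12] and Sutherland [13] hide dependence in the fine digits of a conditioning variable to obtain approximations that defeat tests. We borrow this idea, the averaging over signs that also appears in [13], and additive secret sharing. Our exact correction uses sets containing a translate of every small set, as studied by Alon, Bukh and Sudakov [14]. To our knowledge, the exact smooth representation and its optimal size are new.

## 3 Theory

### 3.1 Generative Model and Problem Setup

**Data Generating Process.** There are $M$ modalities, with observations $x^{(m)}=g_m(z^{(m)},s^{(m)})$. Each $g_m$ is smooth with a smooth inverse. The private blocks $s^{(m)}$ are independent of one another and of $z$. The coordinates of the shared blocks $z^{(m)}\in[0,1]^{d_m}$ are called *factors*, and $n=\sum_m d_m$. This is the case of [1] in which modalities are linked by causal arrows and no factor belongs to two modalities.

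A density is *regular* if it is $C^\infty$ and strictly positive on the closed cube. A *regular model* on a directed acyclic graph (DAG) is a density $\prod_vK_v(z_v\mid z_{\mathrm{pa}(v)})$ whose conditional densities are smooth and positive on their closed cubes. Let $F_v$ be the conditional distribution functions. Then
$$z_v=F_v^{-1}(\epsilon_v\mid z_{\mathrm{pa}(v)})$$
is a structural causal model with smooth mechanisms and independent uniform noises. Its Jacobian $G$ has entries $G_{va}=-\partial_aF_v/K_v$ for $a\in\mathrm{pa}(v)$.

**Observations.** Fix $k\ge2$, put $r=k+1$, and assume $M\ge r$. The learner knows the exact joint law of every set of $k$ modalities. For $k=2$ this is the complete modality graph, the most informative design in [1]. Two latent densities are *$k$-equivalent* if they have the same marginal on every set of $k$ whole blocks.

**Identifiability.** We grant block identifiability throughout. An *estimate* is a pair $(h,\hat p)$, where $h=(h_1,\dots,h_M)$ consists of smooth diffeomorphisms of the cubes $[0,1]^{d_m}$ and $\hat p$ is a regular model. Its generators are $g_m(h_m^{-1}(\cdot),s^{(m)})$, so it reports the representation $\hat z^{(m)}=h_m(z^{(m)})$.

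Let $p$ be the true latent density. The estimate *fits the $k$-wise data* precisely when $\hat p$ is $k$-equivalent to the pushforward $h_\#p$. We call $h$ *component-wise* if each $h_m$ is a permutation composed with maps of single coordinates.

**The Hub Graph.** Choose one factor from each of $r$ distinct modalities, and call these the *hubs* $u_1,\dots,u_r$. The graph $H_k$ has the arrows $u_i\to u_j$ for $i<j$, and an arrow from every hub to every non-hub factor. It has $(k+1)n-\binom{k+2}{2}$ arrows. If $M=k+1$, exactly $kn-\binom{k+1}{2}$ of them are cross-modal.

**Example.** Take image, text and touch, with 100 factors each. Every pair reveals a density in 200 dimensions, and there are 30,000 possible cross-modal connections. The graph $H_2$ uses 597 of them.

### 3.2 Universality

> **Theorem 1 (Exact Fit in Arbitrary Coordinates).** Let $M\ge k+1$. For every regular density $p$ and every $h$, there is a regular model $\hat p$ on $H_k$ such that $(h,\hat p)$ fits the $k$-wise data.

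**Remark 1.** Suppose the true model has at least as many cross-modal arrows as $H_k$. Then every $h$ admits a perfect fit that is at least as sparse as the truth. Knowing that the true graph is $H_k$ does not restrict $h$ either.

**Proof Intuition.** Every set of $k$ modalities misses a hub. The missing hub acts as a hidden mixing variable, and a mixture of product densities can express any dependence among the remaining factors. Section 4 gives the construction, and Appendices A.1–A.3 prove its two lemmas.

### 3.3 Optimality

> **Theorem 2 (Size of a Universal Graph).** Let $M\ge k+1$. There is a nonempty set of regular densities, open in total variation among regular densities, with the following property. If a regular model on a DAG $D$ is $k$-equivalent to one of them, then:
>
> 1. $D$ has at least $kn-\binom{k+1}{2}$ cross-modal arrows;
> 2. if all $d_m\ge2$, then $D$ has at least $(k+1)n-\binom{k+2}{2}$ arrows, and some factor has at least $k+1$ parents.

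These bounds concern fits in prescribed coordinates, as in Theorem 1. They hold even if $D$ is chosen after seeing the density.

**Proof Intuition.** Give every subset of factors a common random bit. If a factor omits a predecessor from its parents, those parents must jointly encode a bit that none of them carries. This encoding has to be invisible in every observed marginal. See Appendix A.4.

Below the threshold, the standard maximum-entropy argument [15] gives the opposite conclusion. We record it for comparison.

> **Proposition 1.** Let $p$ and $\hat p$ be regular models in which every factor has parents in at most $k-1$ modalities other than its own. If $(h,\hat p)$ fits the $k$-wise data, it fits the joint law.

For three modalities the transition is therefore abrupt. With at most one cross-modal parent per factor, pairs are as informative as joint data. With two, every coordinate system fits the pairs.

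### 3.4 Component-wise Identifiability

Let $\|G\|_0$ count the nonzero cross-modal entries of $G$. In our setting, Assumptions 2 and 3 of [1] read as follows.

> **Assumption 1 (Conditions of [1]).**
>
> **(S1) Pair coverage.** The cross-modal blocks of $G$ vanish on unobserved pairs.
>
> **(S2) Sparsity minimality.** For almost every $z$, every invertible block-diagonal matrix $T$ that is not a generalized permutation satisfies $\|T^{-1}GT\|_0>\|G\|_0$.

**Remark 2.** Entries may be counted at the given $z$, or counted when they are nonzero with positive probability. We verify (S2) under both conventions. Models on $H_k$ need not satisfy (S2), so one might hope to restore identifiability by imposing it on the estimate as well. The next theorem rules this out.

> **Theorem 3 (Joint Data versus $k$-wise Data).** Let $k,d\ge2$. There are a DAG $D$ of in-degree $2k+3$, on $k+1$ scalar modalities and $2^{k+3}d$ modalities of dimension $d$, and a class $\mathcal C$ of regular models on $D$, such that:
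>
> 1. Every model in $\mathcal C$ satisfies Assumption 1 when all pairs are observed.
> 2. Let $p\in\mathcal C$ and let $\hat p$ be any regular model on $D$. If $(h,\hat p)$ fits the joint law, or just the $(2k+4)$-wise data, then $h$ is component-wise.
> 3. For every regular $p$ and every $h$, there is $\hat p\in\mathcal C$ such that $(h,\hat p)$ fits the $k$-wise data.

**Remark 3.** There are uncountably many $h$ of which no two differ by a component-wise map. For example, rotate a small ball in a coordinate plane through an angle in $[0,\pi/2)$, and interpolate smoothly to the identity. By part 3, these maps yield generative models with latent laws in $\mathcal C$ and identical $k$-wise data. An output can be correct for at most one of them. Hence any learner, even a randomized one with unlimited $k$-wise data, succeeds with probability zero on all but countably many.

**Proof Intuition.** We add a sparse pattern of arrows to $H_k$, which we call *pins*. They make every mixing of coordinates increase $\|G\|_0$, and they reveal the coordinates in the joint density. Their mechanisms cancel exactly in every $k$-wise marginal. See Appendix A.5.

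## 4 Construction

### 4.1 Overall Framework

Write $z=(u,y)$, with hubs $u\in[0,1]^r$ and remaining factors $y\in[0,1]^\nu$. Write $f\sim f'$ if
$$\int_0^1(f-f')\,du_i\equiv0\qquad\text{for each }i=1,\dots,r.$$

> **Proposition 2 (Smooth Superposition).** For every regular $p(u,y)$ there is a regular density $q=W(u)\prod_{v=1}^\nu K_v(y_v\mid u)$, with smooth positive factors, such that $q\sim p$.

Every set of $k$ modalities misses a hub, so $q\sim p$ implies $k$-equivalence. Also, $W$ factorizes over the complete DAG on the hubs. Theorem 1 follows by applying Proposition 2 to $h_\#p$. The case $\nu=0$ is trivial, so assume $\nu\ge1$.

**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$, $\mu=2^{r-1}$ and $\eta=\frac12\min p$. Reserve the arc $A=(0,\frac1{4\mu})\subset\mathbb T$. For an integer $N\ge1$, the hidden label is
$$t(u)=N(u_1+\dots+u_r)\bmod 1 .$$
Every continuous function $F$ satisfies
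$$F(t(u),y)\sim\int_{\mathbb T}F(t,y)\,dt.\tag{1}$$

A *perturbation* is a tuple $\theta=(w,\kappa_1,\dots,\kappa_\nu)$ of smooth functions $w(u)>-\eta$ and $\kappa_v(y_v,u)>-1$ with $\int\kappa_v\,dy_v=0$. It defines
$$q_\theta=(\eta+w)\prod_v(1+\kappa_v).$$
We measure errors by $|E|_s=\sup_u\|E(u,\cdot)\|_{C^s}$. This norm takes no derivatives in $u$, which allows $N$ to be large.

### 4.2 Stage I: Approximate Matching

The first stage places a finite mixture of product densities inside the arc $A$.

> **Lemma 1.** For every integer $s\ge0$ and every $\delta>0$, there are $N$, a perturbation $\theta$ vanishing wherever $t(u)\notin A$, and a smooth $E$, such that $|E|_s\le\delta$ and $q_\theta\sim p-E$.

### 4.3 Stage II: Exact Correction

The second stage expands the error in a series and gives each term its own subset of $\mathbb T\setminus A$. Its tolerance does not depend on $N$.

> **Lemma 2.** There are $s$ and $\delta>0$, depending only on $r,\nu,\eta$, with the following property. For every $N$ and every smooth $E$ with $|E|_s\le\delta$, some perturbation $\theta'$ vanishing wherever $t(u)\in A$ satisfies $q_{\theta'}\sim\eta+E$.

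*Proof of Proposition 2.* Take $s,\delta$ from Lemma 2, then $N,\theta,E$ from Lemma 1, and then $\theta'$ from Lemma 2. At each $u$, one of $\theta,\theta'$ vanishes. Hence $\theta+\theta'$ is a perturbation, and
$$q_{\theta+\theta'}=q_\theta+q_{\theta'}-\eta\sim p .$$
This function is smooth, positive and of the required form. It has the same integral as $p$. ∎

## 5 Conclusion

For regular latent densities on at least three modalities, three parents per factor suffice to fit all pairs in any coordinates. This number is optimal when all blocks have dimension at least two. On the graph of Theorem 3, block identifiability is the most that pairs can deliver, although joint data identify every component.

**Limitations.** Our mechanisms are smooth but may oscillate rapidly. The results do not exclude guarantees under parametric assumptions or prescribed derivative bounds, or for special graphs that the estimate must respect. For $M>k+1$, our bounds on the cross-modal arrow count differ by a factor of about $(k+1)/k$.

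## Appendix A. Proofs and Discussions

### A.1 Proof of Lemma 1

The tensor-product Bernstein polynomials of a $C^s$ function on a cube converge to it in $C^s$ (see [16]). By the uniform boundedness principle, the convergence is uniform on compact subsets of $C^s$. Apply this in $y$ to the positive functions $p(u,\cdot)-\eta$, and normalize the basis polynomials. This gives a finite sum
$$p=\eta+\sum_a c_a(u)\Pi_a(y)+E_1,\qquad \Pi_a=\prod_vf_{av}(y_v),\qquad |E_1|_s<\delta/3,$$
with smooth $c_a>0$ and Beta densities $f_{av}$. By mixing in a little of the uniform density, we may assume that each $f_{av}$ is strictly positive.

Choose smooth $\psi_a:\mathbb T\to[0,1]$ with disjoint supports in $A$. Choose smooth probability densities $\phi_a$ on $\mathbb T$ such that $\psi_a=1$ on the support of $\phi_a$. With $t=t(u)$, set
$$w=\sum_ac_a(u)\phi_a(t),\qquad \kappa_v=\sum_a\psi_a(t)\,(f_{av}-1).$$
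This is a perturbation $\theta$, and
$$q_\theta=\eta+H(t,y)+\sum_ac_a\phi_a(t)\Pi_a,\qquad H=\eta\sum_a\Big[\prod_v\big(1+\psi_a(t)(f_{av}-1)\big)-1\Big].$$
By (1), $H\sim\bar H:=\int H\,dt$. The $C^s$ norm of $H(t,\cdot)$ is bounded independently of the choice of the $\psi_a$, and $H$ vanishes off their supports. Taking the supports short enough gives $|\bar H|_s\le\delta/3$.

It remains to choose $N$. Put $e_a=c_a(u)(\phi_a(t)-1)$, and let $J_i$ denote integration over $u_i$. Integration by parts against a periodic primitive of $\phi_a-1$ gives $\|J_ie_a\|_\infty=O(1/N)$. Therefore the smooth function
$$e_a'=\Big[\mathrm{Id}-\prod_i(\mathrm{Id}-J_i)\Big]e_a$$
satisfies $e_a'\sim e_a$ and $\|e_a'\|_\infty=O(1/N)$. Thus $q_\theta\sim p-E$, where $E=E_1-\bar H-\sum_ae_a'\Pi_a$. For large $N$ we have $|E|_s\le\delta$. ∎

### A.2 Moving Functions into Disjoint Sets of Labels

Let $\Sigma=\{\pm1\}^\nu$. Constants may depend on $r$ and $\nu$. Identify $a\in\mathbb Z_L$ with the *cell* $(a/L,(a+1)/L)\subset\mathbb T$.

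> **Lemma 3.** There are integers $L_j=O(j^{2\mu+1})$ and sets $B_{j\sigma}\subset\mathbb Z_{L_j}$, for $j\ge1$ and $\sigma\in\Sigma$, such that:
>
> (a) $B_{j\sigma}$ contains a translate of every subset of $\mathbb Z_{L_j}$ with at most $\mu$ elements;
>
> (b) $|B_{j\sigma}|$ does not depend on $\sigma$;
>
> (c) the cells of all the sets $B_{j\sigma}$ are disjoint from one another and from $A$.

*Proof.* Put $\beta_j=(8\mu2^\nu j^2)^{-1}$. Let $L_j$ be the least power of two that is at least $C_0j^{2\mu+1}$, where $C_0\ge4\mu$ is a large constant. We construct the sets one at a time, in order of increasing $j$, each with exactly $\lfloor\beta_jL_j\rfloor$ elements.

At a given step write $L=L_j$. Up to endpoints, $A$ and all earlier cells are unions of current cells. They occupy measure at most $\frac1{4\mu}+\sum_j2^\nu\beta_j<\frac1{2\mu}$. Call the other cells free.

Let $F\subset\mathbb Z_L$ have $\mu$ elements. For at least $L/2$ shifts, the translate of $F$ is entirely free. Each translate meets the translates by at most $\mu^2$ shifts. So $F$ has at least $L/(2\mu^2)$ disjoint free translates.

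Keep each free cell independently with probability $\beta_j/2$. The probability that some $F$ has no translate entirely kept is at most
$$L^\mu\exp\!\big(-(\beta_j/2)^\mu L/(2\mu^2)\big)\le(2C_0j^{2\mu+1})^\mu e^{-cC_0j},$$
where $c>0$ does not depend on $j$ or $C_0$. For large $C_0$ this is below $1/2$ for every $j$. By Markov's inequality, more than $\beta_jL$ cells are kept with probability at most $1/2$. Some outcome avoids both events. Add free cells to it until it has the required size. ∎

Put $\gamma=1/(8\mu)$. Fix a smooth function with values in $[0,1]$ that is compactly supported in $(0,1)$ and equals one on $[\gamma,1-\gamma]$. Let $\chi_{j\sigma}$ be the sum of its rescaled copies on the cells of $B_{j\sigma}$. The functions $\chi_{j\sigma}$ have disjoint supports outside $A$, and each of their $C^l$ norms grows at most polynomially in $j$. By (b),
$$\int_{\mathbb T}\chi_{j\sigma}^{\,l}\ \text{ does not depend on }\sigma,\qquad l=1,2,\dots\tag{2}$$

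> **Lemma 4.** For every $N$ there are linear maps $R_{j\sigma}$ on $C^\infty([0,1]^r)$ such that:
>
> (a) $R_{j\sigma}b\sim b$;
>
> (b) $R_{j\sigma}b$ vanishes wherever $\chi_{j\sigma}(t(u))\ne1$;
>
> (c) $\|R_{j\sigma}b\|_\infty\le C_1j^{C_1}\|b\|_\infty$, with $C_1$ independent of $N$;
>
> (d) $\|R_{j\sigma}b\|_{C^l}\le C_{l,N}\,j^{C'_l}\|b\|_{C^l}$ for every $l$.

*Proof.* Fix $j,\sigma$ and write $L=L_j$. Let the *core* consist of the points in the cells of $B_{j\sigma}$ at distance at least $2\gamma/L$ from the cell endpoints.

Any $\mu$ points of $\mathbb T$ can be translated together into the core. Indeed, a given point comes within $2\gamma/L$ of the grid $L^{-1}\mathbb Z$ for a fraction $4\gamma$ of all shifts, and $4\gamma\mu<1$. So one shift keeps all the points at least that far from the grid. Lemma 3(a) then supplies a further shift by a multiple of $1/L$.

Consequently, for each $x\in\mathbb T^r$ there are $\tau_1(x),\dots,\tau_r(x)\in\mathbb T$ such that
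$$\sum_{i=1}^rx_i+\sum_{i\in S}\tau_i(x)\ \text{ lies in the core for every nonempty }S\subset\{1,\dots,r\}.\tag{3}$$
To see this, choose the $\tau_i$ in order. The sets with $\max S=i$ require $\tau_i$ to move at most $2^{i-1}\le\mu$ known points into the core.

Let $\Lambda=rL/\gamma$, which is an integer. Fix a smooth $\omega\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Then $\int\omega=1$. For $c\in\mathbb T$, let $\omega_c$ be the periodic version of $\omega(\Lambda(\cdot-c))$. For $x$ in the grid $(\Lambda^{-1}\mathbb Z/\mathbb Z)^r$, define
$$\Omega_x(u)=\prod_i\omega_{x_i}(Nu_i),\qquad P_{x,i}f=\Lambda\,\omega_{x_i+\tau_i(x)}(Nu_i)\int_0^1f\,du_i .$$
The $\Omega_x$ sum to one. For fixed $x$ the operators $P_{x,i}$ commute, and $(\mathrm{Id}-P_{x,i})f$ integrates to zero in $u_i$. Hence (a) holds for
$$R_{j\sigma}b=\sum_x\Big[\mathrm{Id}-\prod_i(\mathrm{Id}-P_{x,i})\Big](\Omega_xb).$$

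After expansion, this is a signed sum of the terms $\big(\prod_{i\in S}P_{x,i}\big)(\Omega_xb)$ with $S\neq\emptyset$. Where such a term is nonzero, $t(u)$ is within $r/\Lambda=\gamma/L$ of the point in (3). This proves (b). There are at most $(2\Lambda)^r$ terms, each of $C^l$ norm $O_l\big(\Lambda^r(N\Lambda)^l\|b\|_{C^l}\big)$. This proves (c) and (d). ∎

### A.3 Proof of Lemma 2

**Expansion.** Let $\ell_a$ be the Legendre polynomials shifted to $[0,1]$. We use these standard facts:

- $\ell_0=1$, $|\ell_a|\le1$ and $\int\ell_a^2=1/(2a+1)$;
- $\int\ell_a=0$ for $a\ge1$;
- each $C^l$ norm of $\ell_a$ grows at most polynomially in $a$;
- $\ell_a$ has eigenvalue $a(a+1)$ for the operator $\mathcal L=-\partial_y\,y(1-y)\,\partial_y$, which is symmetric on $C^\infty[0,1]$.

List the multi-indices $\alpha(1),\alpha(2),\dots\in\mathbb N_0^\nu$ by nondecreasing maximum entry. Then $j^{1/\nu}\le1+|\alpha(j)|_\infty\le j$. Put $V_j=\{v:\alpha_v(j)\ne0\}$ and $\ell_{jv}=\ell_{\alpha_v(j)}(y_v)$, and expand
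$$E=\sum_jb_j(u)\prod_{v\in V_j}\ell_{jv}.\tag{4}$$
Move powers of $1+\sum_v\mathcal L_v$ onto $E$ in the integral that defines $b_j$. This has two consequences. First, for every $l$, the sequence $\|b_j\|_{C^l}$ decays faster than any power of $j$, so (4) converges uniformly. Second, there is $s=s(r,\nu)$ with
$$\|b_j\|_\infty\le C\,j^{-2C_1}|E|_s.\tag{5}$$

**The Perturbation.** Discard the indices with $b_j\equiv0$. For the others, put $\rho_j=\|b_j\|_\infty^{1/(2\nu)}$. Write $\sigma_U=\prod_{v\in U}\sigma_v$, and define
$$w=\sum_{j,\sigma}w_{j\sigma},\qquad w_{j\sigma}=2^{-\nu}\rho_j^{-|V_j|}\sigma_{V_j}R_{j\sigma}b_j,\qquad \kappa_v=\sum_{j:\,v\in V_j}\ \sum_\sigma\sigma_v\rho_j\,\chi_{j\sigma}(t)\,\ell_{jv}.$$
At each $u$, at most one pair $(j,\sigma)$ contributes, and none does when $t(u)\in A$.

By (5), a small enough $\delta$ ensures $\rho_j\le1/2$, so $|\kappa_v|\le1/2$. Lemma 4(c) and (5) then give
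$$|w_{j\sigma}|\le C_1j^{C_1}\|b_j\|_\infty^{1/2}\le C_1(C\delta)^{1/2},$$
which is at most $\eta/2$ for small $\delta$. Neither requirement involves $N$.

For smoothness we use the interpolation inequality $\|b\|_{C^l}\le c_l\|b\|_\infty^{1/2}\|b\|_{C^{2l}}^{1/2}$ on the cube [17]. It gives
$$\rho_j^{-\nu}\|b_j\|_{C^l}\le c_l\|b_j\|_{C^{2l}}^{1/2}.$$
This sequence decays faster than any power of $j$, and so does $\rho_j$. All the other factors grow at most polynomially in each $C^l$ norm, by Lemma 4(d) and the bounds on $\chi_{j\sigma}$ and $\ell_{jv}$. The series for $w$ and $\kappa_v$ therefore converge in every $C^l$. Finally, $\int\kappa_v\,dy_v=0$. So $\theta'=(w,\kappa)$ is a perturbation.

**Marginals.** By disjointness of the supports and Lemma 4(b), we have the uniformly convergent expansion $q_{\theta'}=\eta+\sum_j(X_j+Y_j)$, where
$$X_j=\eta\sum_\sigma\Big[\prod_{v\in V_j}\big(1+\sigma_v\rho_j\chi_{j\sigma}(t)\ell_{jv}\big)-1\Big],\qquad Y_j=\sum_\sigma w_{j\sigma}\prod_{v\in V_j}(1+\sigma_v\rho_j\ell_{jv}).$$
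We have $\sum_\sigma\sigma_U=0$ for $U\ne\emptyset$. So (1) and (2) give
$$X_j\sim\eta\sum_{\emptyset\ne U\subset V_j}\rho_j^{|U|}\Big(\prod_{v\in U}\ell_{jv}\Big)\sum_\sigma\sigma_U\int\chi_{j\sigma}^{|U|}=0 .$$
Lemma 4(a) gives
$$Y_j\sim b_j\sum_{U\subset V_j}\rho_j^{|U|-|V_j|}\Big(\prod_{v\in U}\ell_{jv}\Big)2^{-\nu}\sum_\sigma\sigma_{V_j}\sigma_U=b_j\prod_{v\in V_j}\ell_{jv}.$$
Summing over $j$ and using (4) yields $q_{\theta'}\sim\eta+E$. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* For every nonempty set $U$ of factors, draw an independent fair bit $\xi_U$. Let the leading binary digits of $z_v$ list the bits $\xi_U$ with $v\in U$, and let its other digits be independent and fair. This defines a density $p_0$. Write $\xi_U(z_v)$ for the digit of $z_v$ assigned to $U$.

Consider the regular densities $p$ with $\varepsilon:=\mathrm{TV}(p,p_0)<1/6$. They exist because regular densities are dense among all densities in $L^1$. Let $q$ be a regular model on $D$ that is $k$-equivalent to such a $p$. Fix a topological order, and call a factor *saturated* if all its predecessors are its parents.

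**Claim.** If $v$ is not saturated, then $\mathrm{pa}(v)\cup\{v''\}$ meets more than $k$ modalities for every $v''\notin\mathrm{pa}(v)$.

Let $v'$ be a predecessor of $v$ that is not a parent, and let $U$ be the complement of $\mathrm{pa}(v)$. Then $v,v',v''\in U$. Since $k\ge2$, under $q$ each of $\xi_U(z_{v'})$ and $\xi_U(z_{v''})$ differs from $\xi_U(z_v)$ with probability at most $\varepsilon$.

Under $q$, the variables $z_v$ and $z_{v'}$ are independent given $z_{\mathrm{pa}(v)}$. Hence the most likely value $\varphi(z_{\mathrm{pa}(v)})$ of $\xi_U(z_v)$ given the parents predicts it at least as well as $\xi_U(z_{v'})$ does. It follows that
$$q\big(\varphi(z_{\mathrm{pa}(v)})=\xi_U(z_{v''})\big)\ge1-2\varepsilon .$$
Under $p_0$ this event has probability $1/2$, since no parent of $v$ carries $\xi_U$. If the event involved at most $k$ modalities, we would get $1-2\varepsilon\le\frac12+\varepsilon$, which is false. This proves the claim.

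**Cross-modal Arrows.** Taking $v''=v$ shows that an unsaturated factor has at least $k$ cross-modal parents. Suppose that a $(k+1)$-st modality first appears at position $s+1$ of the order. Taking $v''=v'$ shows that the first $s+1$ factors are saturated.

The first $s$ factors therefore span a complete $k$-partite graph with nonempty parts, which has at least $\binom k2+(k-1)(s-k)$ edges. The next factor has $s$ cross-modal parents. Every later factor has at least $k$, whether or not it is saturated. The total is at least
$$\binom k2+(k-1)(s-k)+s+k(n-s-1)=kn-\binom{k+1}2 .$$

**All Arrows.** By the claim, the parents of an unsaturated factor either meet at least $k+1$ modalities or fill $k$ whole modalities. If all $d_m\ge2$, there are at least $k+1$ parents in both cases. So the $i$-th factor has at least $\min(i-1,k+1)$ parents. Summing over $i$ gives $(k+1)n-\binom{k+2}2$, and the last factor has at least $k+1$ parents. ∎

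*Proof of Proposition 1.* Let $p^*(z)=\hat p(h(z))\prod_m|\det Dh_m(z^{(m)})|$. The function $\log p-\log p^*$ is a sum of bounded functions, each involving at most $k$ modalities. Since $p$ and $p^*$ are $k$-equivalent, $\int(p-p^*)(\log p-\log p^*)=0$. The integrand is positive wherever $p\ne p^*$, so $p=p^*$. ∎

### A.5 Proof of Theorem 3

**The Graph.** Let $Q=2^{r+1}d$. The hubs are the $r$ scalar modalities. There are also $Q$ *upper* modalities with factors $a_{i,l}$ and $Q$ *lower* modalities with factors $v_{i,l}$. Here $i\in\mathbb Z_Q$ indexes the modality and $0\le l<d$. The graph $D$ consists of $H_k$ and the pins
$$a_{i,l}\to v_{i+2^{r+1}l+2^s,\;l},\qquad 0\le s\le r .$$
Its in-degree is $2r+1=2k+3$. It has three properties.

- **(P1)** Every non-hub factor lies on exactly $r+1$ pins.
- **(P2)** Two modalities are joined by at most one pin, because the offsets $2^{r+1}l+2^s$ are distinct modulo $Q$.
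- **(P3)** For a lower factor $v$, every other lower modality contains children of at most one upper parent of $v$.

To check (P3), let $v$ lie in lower modality $i$. Its upper parent with index $s$ has children in the modalities $i+2^{s'}-2^s$. The nonzero differences $2^{s'}-2^s$ are distinct, and less than $Q/2$ in absolute value.

Let $\mathcal C$ consist of the regular models on $D$ such that, for every pin $a\to v$,
$$G_{va}\ne0\quad\text{and}\quad\partial_v\partial_a\log K_v\ne0\qquad\text{almost everywhere.}\tag{6}$$

**Part 1.** Condition (S1) holds because all pairs are observed. For (S2), fix $z$ at which all pin entries of $G$ are nonzero, and let $T=\mathrm{diag}(T_m)$ be invertible. Let $d+\Delta_m$ be the number of nonzero entries of $T_m^{-1}$ if $m$ is lower, and of $T_m$ if $m$ is upper. Then $\Delta_m\ge0$, with equality exactly when $T_m$ is a generalized permutation.

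By (P2), the block of a pin $a\to v$ from modality $m'$ to modality $m$ is $G_{va}\mathbf e_v\mathbf e_a^\top$. It becomes $G_{va}(T_m^{-1}\mathbf e_v)(\mathbf e_a^\top T_{m'})$. If these two vectors have $1+\alpha$ and $1+\beta$ nonzero entries, the block gains at least $\alpha+\beta$ entries. By (P1), the pin blocks gain at least $(r+1)\sum_m\Delta_m$ entries in total.

Next, let $S$ be an invertible $d\times d$ matrix with $d+\Delta$ nonzero entries. At least $d-\Delta$ of its rows have a single nonzero entry, and these entries lie in distinct columns. So for any vector $g$, the supports of $g$ and $Sg$ differ in size by at most $\Delta$.

The block from a hub to a non-hub modality $m$ is a vector $g$, and it becomes a nonzero multiple of $T_m^{-1}g$. If $m$ is lower, apply the preceding observation to $T_m^{-1}$ and $g$. If $m$ is upper, apply it to $T_m$ and $T_m^{-1}g$. These blocks lose at most $r\sum_m\Delta_m$ entries in total.

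All other cross-modal blocks are scalars or zero, and keep their supports. Therefore
$$\|T^{-1}GT\|_0-\|G\|_0\ge\sum_m\Delta_m,$$
which proves (S2). For each fixed $T$, the same argument applies to supports defined by positive probability.

**Part 2.** In $D$, a factor and its parents lie in at most $2k+4$ modalities. By Proposition 1 we may therefore assume that the joint laws agree:
$$\log p(z)=\log\hat p(h(z))+\sum_m\log|\det Dh_m(z^{(m)})| .$$
Let $a\to v$ be a pin from $m'$ to $m$. Take the matrix of mixed derivatives in $z^{(m)}$ and $z^{(m')}$. Lower factors have no children, so by (P2) only the conditional density of $v$ involves both modalities. We obtain
$$(\partial_v\partial_a\log K_v)\,\mathbf e_v\mathbf e_a^\top=\big((\partial_v\partial_a\log\hat K_v)\circ h\big)\,\nabla\hat z_v\,\nabla\hat z_a^\top .$$
By (6), the left side is nonzero almost everywhere. Hence $\nabla\hat z_v$ is parallel to $\mathbf e_v$ and $\nabla\hat z_a$ is parallel to $\mathbf e_a$ almost everywhere, and by continuity everywhere. Every non-hub factor lies on a pin, and the hub modalities are scalar. So $h$ is component-wise.

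**Part 3.** Theorem 1 gives a regular $q=W(u)\prod_vK_v(z_v\mid u)$ that is $k$-equivalent to $h_\#p$. For each non-hub factor put $\bar z_v=z_v-\mathbb E_q[z_v\mid u]$, so that $|\bar z_v|\le1$. We make a perturbation of Farlie–Gumbel–Morgenstern type:
$$\hat p=q\prod_{v\text{ lower}}\Big(1+\tfrac12\,\bar z_v\prod_{\text{pins }a\to v}\bar z_a\Big).\tag{7}$$
Each $K_v$ times its bracket is a smooth positive conditional density $\hat K_v$. Thus $\hat p$ is a regular model on $D$.

To check (6), fix a pin $a\to v$. Put $\lambda=\frac12\prod_{a'}\bar z_{a'}$, where $a'$ runs over the other upper parents of $v$. Then
$$\partial_a\hat F_v=\lambda\int_0^{z_v}\big(\zeta-\mathbb E_q[z_v\mid u]\big)K_v(\zeta\mid u)\,d\zeta,\qquad \partial_v\partial_a\log\hat K_v=\frac{\lambda}{(1+\lambda\bar z_v\bar z_a)^2}.$$
The integral is negative for $0<z_v<1$, and $\lambda\ne0$ almost everywhere. So $\hat p\in\mathcal C$.

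It remains to show that $\hat p$ is $k$-equivalent to $q$. Fix a set $\mathcal S$ of $k$ modalities, and expand the product in (7). Each nonconstant term is indexed by a nonempty set $U$ of lower factors. Under $q$, the variables $\bar z_v$ are independent and centered given $u$. It therefore suffices to find a non-hub factor outside $\mathcal S$ that occurs exactly once in the term.

If some $v\in U$ lies outside $\mathcal S$, take that factor. Otherwise fix any $v\in U$. By (P2) and (P3), each of the other $k-1$ modalities in $\mathcal S$ contains, or contains a child of, at most one upper parent of $v$. Since $v$ has $k+2$ upper parents, one of them lies outside $\mathcal S$ and has no child in those modalities. By (P2), $v$ is its only child in $\mathcal S$, so it occurs exactly once.

Every nonconstant term thus vanishes in the marginal on $\mathcal S$. ∎

### A.6 Discussions

**Q1: Does this contradict Theorem 2 of [1]?**
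No. That theorem assumes $\|\hat G\|_0\le\|G\|_0$ on the observed pairs, where $\hat G$ is the Jacobian of the true joint mechanism in the new coordinates. Theorem 3 shows that $\hat G$ cannot be replaced by the Jacobian of a model fitted to the pairs.

Indeed, count entries by positive probability, as in [1], and let $p\in\mathcal C$ use every arrow of $D$. Then all the estimates in part 3 satisfy the inequality. Such $p$ exist: apply (7) to a model that uses every arrow of $H_k$ and whose non-hub factors have constant conditional means. The rank condition of [1] plays no role here. It serves there to obtain the blocks, which we give to the learner.

**Q2: What happens for unbounded latents?**
Theorem 1 holds approximately for every density on $\mathbb R^n$ and all block diffeomorphisms. Map each new coordinate increasingly onto $(0,1)$, approximate the density in $L^1$ by a regular one, apply Proposition 2, and map back. All $k$-wise marginals are then matched within any prescribed positive total variation distance.

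Exact matching on $H_k$ can fail. Let $p$ be Gaussian, with two positively correlated non-hub factors $y_1,y_2$ that are independent of the hubs. Suppose that a model $q$ on $H_k$ with continuous conditional densities matched all pairs.

Under $q$, each $u_i$ is independent of $y_1$. So some compact box $B$ satisfies $q(u\in B\mid y_1>R)\ge3/4$ for all $R$. By continuity and compactness, there is $C$ with $q(y_2\le C\mid u)\ge2/3$ for all $u\in B$. Conditional independence now gives $q(y_2\le C\mid y_1>R)\ge1/2$ for all $R$. Under $p$ this probability tends to zero as $R\to\infty$, a contradiction.
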